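\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Minimax Kernel Two-Sample Tests for Manifold Data\\ with High-Dimensional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
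\maketitle

\begin{abstract}
We study two-sample testing for densities $p$ and $q$ on an unknown $d$-dimensional submanifold of $\R^m$, when $p-q$ is H\"older of order $\beta$ and separation is measured by the squared $L^2$ distance $\Delta_2$. For $\beta\le2$, Cheng and Xie proved that a kernel test detects $\Delta_2\gtrsim n^{-2\beta/(d+4\beta)}$. We show that their statistic detects $\Delta_2\gtrsim n^{-4\beta/(d+4\beta)}$, the optimal order, for every $\beta>0$. The kernel need not be positive semi-definite, and the manifold may have a boundary. We then add Gaussian noise of level $\sigma$ to every coordinate and, for $p$ bounded below, determine the minimax separation jointly in $n$, $m$ and $\sigma$. It depends on the noise only through $\tau=\sigma+\sigma^2\sqrt{m/n}$. Our upper and lower bounds agree up to constants whenever $\tau$ is below a fixed constant. In particular, the noiseless rate is attainable if and only if $\tau\lesssim n^{-2/(d+4\beta)}$, which allows noise vectors far longer than the diameter of the manifold. A Gaussian kernel test on a bounded number of principal components is optimal in this whole range.
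\end{abstract}

\section{Introduction}

In the two-sample problem one has independent samples
\begin{equation}\label{eq:clean}
x_1,\dots,x_{n_X}\sim p,\qquad y_1,\dots,y_{n_Y}\sim q,\qquad n=n_X+n_Y,
\end{equation}
in $\R^m$ and must decide whether $H_0:p=q$ holds. For images or single-cell measurements, $m$ is large but the signal has few degrees of freedom. A common model places $p$ and $q$ on an unknown manifold $\calM$ of dimension $d\ll m$. Measurement error still affects all $m$ coordinates, so what one observes is
\begin{equation}\label{eq:noisy}
\tilde x_i=x_i+\sigma\xi_i,\qquad \tilde y_j=y_j+\sigma\xi_j',\qquad \xi_i,\xi_j'\sim\mathcal N(0,I_m),
\end{equation}
with all variables independent.

Tests based on the Maximum Mean Discrepancy (MMD) \cite{gretton} are well understood for densities on $\R^d$. With a shrinking bandwidth, they detect a $\beta$-smooth difference once its squared $L^2$ norm $\Delta_2$ reaches the minimax order $n^{-4\beta/(d+4\beta)}$ \cite{liyuan,kbw,schrab}; see \cite{choi,hs} for recent developments. Spectral regularization gives optimal tests on general domains, with smoothness defined through the kernel operator \cite{hsl}. Testing on manifolds under integral probability metrics is treated in \cite{tangyang,wang}. For noiseless data on an unknown surface, Arias-Castro, Pelletier and Saligrama \cite[Section 4]{aps} observe that a chi-squared test has the rate $n^{-4\beta/(d+4\beta)}$ with $d$ the intrinsic dimension.

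The closest work is that of Cheng and Xie \cite{cx}, who analyze kernel statistics computed from ambient distances. Their main theorem gives power when $\Delta_2\gtrsim n^{-2\beta/(d+4\beta)}$, for $\beta\le2$. They extend it to manifolds with boundary, under a condition on $p-q$ near the boundary, and to noise of level $\sigma\lesssim\gamma/\sqrt m$, where $\gamma$ is the bandwidth. They conjecture that the minimax exponent is twice theirs, and leave a matching finite-sample guarantee open. We consider two questions.

\begin{question}\label{q1}
Does the kernel test of \cite{cx} attain the rate $n^{-4\beta/(d+4\beta)}$, and does it benefit from smoothness beyond $\beta=2$?
\end{question}

\begin{question}\label{q2}
What is the smallest departure that any test can detect from the noisy data \eqref{eq:noisy}? How much noise can be tolerated without losing the noiseless rate?
\end{question}

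Theorem \ref{thm:clean} answers both parts of Question \ref{q1} affirmatively. It is a finite-sample result for the same statistic, under weaker assumptions and with no condition near the boundary. The exponent is the one in \cite{aps}. What is new here is that the kernel statistic attains it on a curved manifold, for essentially any non-negative decaying kernel.

Theorem \ref{thm:minimax}, our main result, answers Question \ref{q2} when $p$ is bounded below. Put
\begin{equation}\label{eq:scales}
\gamma_n=n^{-2/(d+4\beta)},\qquad \tau=\sigma+\sigma^2\sqrt{m/n},\qquad
\gamma_*=\max\{\gamma_n,\tau\},\qquad \ell=\log(e\gamma_*/\gamma_n).
\end{equation}
For $\tau$ below a constant $\tau_0$, the minimax separation is
\begin{equation}\label{eq:regimes}
\Delta^*\asymp
\begin{cases}
n^{-4\beta/(d+4\beta)}, & \tau\le\gamma_n,\\[2pt]
(\tau^2/\ell)^{\beta}, & \gamma_n<\tau\le\ell^{-1/2},\\[2pt]
\big(\log(e\ell\tau^2)/\ell\big)^{2\beta}, & \ell^{-1/2}<\tau\le\tau_0,
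\end{cases}
\end{equation}
with constants independent of $n$, $m$ and $\sigma$. When $m\sigma^4/n$ exceeds a large constant, even some departures of constant size are undetectable. Table \ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\caption{Detection rates, and the noise levels up to which they hold. Constants are omitted. The last row assumes that $p$ is bounded below, and its noise level is optimal among all tests.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
 & smoothness & detectable $\Delta_2$ & noise level $\sigma$\\
\hline
Cheng and Xie \cite{cx} & $\beta\le2$ & $n^{-2\beta/(d+4\beta)}$ & $\gamma_n^{1/2}m^{-1/2}$\\
raw data (Remark \ref{rk:raw}) & $\beta>0$ & $n^{-2\beta/(d+4\beta)}$ & $\gamma_n^{1/2}m^{-1/4}$\\
raw data (Remark \ref{rk:raw}) & $\beta>0$ & $n^{-4\beta/(d+4\beta)}$ & $\gamma_nm^{-1/4}$\\
projected data (Corollary \ref{cor:threshold}) & $\beta>0$ & $n^{-4\beta/(d+4\beta)}$ & $\min\{\gamma_n,\gamma_n^{1/2}(n/m)^{1/4}\}$\\
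\hline
\end{tabular}
\end{table}

Parts of this picture have precedents. Testing under fixed noise on a known domain is studied in \cite{butucea,lacour}, where Gaussian-type noise leads to logarithmic rates. High-dimensional noise is known to act on a Gaussian kernel mainly by rescaling it \cite{elkaroui,landa}. The quantity $1/\tau$ appears as the signal-to-noise ratio for clustering two Gaussian components \cite{ndaoud,afw}. We know of no earlier minimax rate for model \eqref{eq:noisy} that is uniform in $m$ and $\sigma$.

The main difficulty is the lower bound. The term $\sigma^2\sqrt{m/n}$ is the cost of not knowing how $\calM$ sits in $\R^m$. To capture it, the embedding must be random under both hypotheses, and this makes the observations dependent. We reveal an auxiliary variable that makes the likelihood of the latent points factorize exactly. What remains is a circular deconvolution problem at noise level of order $\tau$. The device is a spherical analogue of the Hubbard--Stratonovich transformation, as used for spin systems in \cite{bb}.

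Section \ref{sec:prelim} fixes notation. Section \ref{sec:clean} treats clean data, Section \ref{sec:noise} treats noisy data, and Section \ref{sec:disc} discusses what remains open. The proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\min\{n_X,n_Y\}\ge\max\{4,\rho_0n\}$ for a fixed $\rho_0>0$.

\subsection{The kernel statistic}

For a bandwidth $\gamma>0$ let $K_\gamma(x,y)=h(\|x-y\|^2/\gamma^2)$. The statistic of \cite{gretton,cx} is
\[
\widehat T=\frac1{n_X^2}\sum_{i,i'}K_\gamma(x_i,x_{i'})+\frac1{n_Y^2}\sum_{j,j'}K_\gamma(y_j,y_{j'})-\frac2{n_Xn_Y}\sum_{i,j}K_\gamma(x_i,y_j).
\]
Densities and $L^2$ norms refer to the volume measure $dV$ of $\calM$. With $f=p-q$, we write
\[
T=\iint K_\gamma(x,y)f(x)f(y)\,dV(x)\,dV(y),\qquad \Delta_2=\|f\|_2^2 .
\]

\subsection{Level, power and minimax separation}

Fix $\alpha,\epsilon>0$ with $\alpha+\epsilon<1$, and a class $\mathcal P$ of triples $(\calM,p,q)$. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ for every member of $\mathcal P$ with $p=q$. The minimax separation $\Delta^*$ is the infimum of all $\delta$ such that some level $\alpha$ test has power at least $1-\epsilon$ for every member with $\Delta_2\ge\delta$. The test may use $\sigma$ and the parameters of the class, but not $\calM$, $p$ or $q$.

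\subsection{Notations}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,r)$ for a closed Euclidean ball. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\beta,\rho_0$ and the quantities $\Lambda,L,\rho_{\max},h$ introduced below. In Section \ref{sec:noise} they may also depend on $\rho_{\min},\epsilon$ and, unless stated otherwise, $\alpha$. Further dependence is shown by subscripts. No constant depends on $n$, $m$, $\sigma$ or $\gamma$. The symbols $\lesssim$ and $\asymp$ hide such constants. Finally,
\[
\Psi_\gamma(\omega)=\omega\log(1+\omega\gamma^2).
\]

\section{Kernel tests on clean manifold data}\label{sec:clean}

\subsection{Assumptions on the manifold, densities and kernel}

We describe the geometry by one constant $\Lambda\ge1$, so that uniformity in $m$ has a precise meaning.

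\begin{assumption}[Manifold]\label{as:M}
$\calM\subset B(0,\Lambda)\subset\R^m$ is a compact $d$-dimensional submanifold, with or without boundary. It is equipped with at most $\Lambda$ charts $\varphi_a:Q=[0,1]^d\to\calM$ of class $C^1$ such that
\[
\Lambda^{-1}\|s-t\|\le\|\varphi_a(s)-\varphi_a(t)\|\le\Lambda\|s-t\|,\qquad
\|\varphi_a'(s)-\varphi_a'(t)\|\le\Lambda\|s-t\|.
\]
For each $x\in\calM$, the set $\calM\cap B(x,1/\Lambda)$ lies in some $\varphi_a(Q)$.
\end{assumption}

For $\beta>0$ let $\|f\|_{\mathcal H^\beta}$ be the largest H\"older norm of the functions $f\circ\varphi_a$. This norm bounds the derivatives of orders $0,\dots,\lceil\beta\rceil-1$, and the H\"older constants of exponent $\beta+1-\lceil\beta\rceil$ of those of top order. Every compact smooth submanifold, with empty or smooth boundary, satisfies Assumption \ref{as:M} with smooth charts and some $\Lambda$. The norm is then equivalent to the intrinsic H\"older norm.

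\begin{assumption}[Densities]\label{as:p}
$0\le p,q\le\rho_{\max}$ and $\|p-q\|_{\mathcal H^\beta}\le L$.
\end{assumption}

\begin{assumption}[Kernel]\label{as:h}
$h$ is measurable, $0\le h(r)\le a_0^{-1}e^{-a_0r}$ for some $a_0>0$, and $h$ is bounded away from zero on some interval of positive length.
\end{assumption}

These assumptions contain those of \cite{cx}. They also admit the indicator kernel, which is examined there only numerically. Assumption \ref{as:M} gives, for $x\in\calM$ and $b,\gamma>0$,
\begin{equation}\label{eq:vol}
c\min\{r,1\}^d\le V(\calM\cap B(x,r))\le Cr^d,\qquad
\int e^{-b\|x-y\|^2/\gamma^2}dV(y)\le C_b\gamma^d .
\end{equation}
By Schur's test, the last kernel defines an operator of norm at most $C_b\gamma^d$ on $L^2(dV)$.

\subsection{A lower bound for the population statistic}

The expansion of $\gamma^{-d}T$ in \cite{cx} has a remainder that stops improving at $\beta=2$. For testing it is enough to bound $\gamma^{-d}T$ below by a fixed fraction of $\Delta_2$, and such a bound holds at every smoothness. Inequalities of this type are known for histograms \cite{ingster,aps}, and we borrow their use of local polynomials.

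\begin{lemma}\label{lem:energy}
Under Assumption \ref{as:M}, let $K$ be a symmetric kernel on $\calM$ such that, for some $b>0$ and all $x,y$,
\[
0\le K(x,y)\le b^{-1}e^{-b\|x-y\|^2/\gamma^2},\qquad \int K(x,y)\,dV(y)\ge b\gamma^d .
\]
Then
\[
\gamma^{-d}\iint K(x,y)f(x)f(y)\,dV(x)\,dV(y)\ge\frac b2\|f\|_2^2-C_b\gamma^{2\beta}\|f\|_{\mathcal H^\beta}^2 .
\]
Under Assumption \ref{as:h} there are constants $b>0$ and $\gamma_0\in(0,1]$ such that $K_\gamma$ meets these conditions for all $\gamma\le\gamma_0$.
\end{lemma}

\subsection{Deviation of the empirical statistic}

Define
\[
b_n=h(0)\Big(\frac1{n_X}+\frac1{n_Y}\Big),\qquad
r_n(t)=\frac{\sqrt t}{n\gamma^{d/2}}+\frac tn+\frac{t^2}{n^2\gamma^d}.
\]

\begin{proposition}\label{prop:conc}
Under Assumptions \ref{as:M}--\ref{as:h} there is a constant $C_1$ such that, for $\gamma\le1$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
|\widehat T-b_n-T|\le C_1\gamma^d\big(\sqrt{\Delta_2t/n}+r_n(t)\big).
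\]
\end{proposition}

The term of order $n^{-1/2}$ vanishes under $H_0$. No lower bound on $n\gamma^d$ is needed. This matters because $n\gamma_n^d\to0$ when $d>4\beta$.

\subsection{Level and power}

\begin{theorem}[Power on clean data]\label{thm:clean}
Under Assumptions \ref{as:M}--\ref{as:h}, let $\gamma\le\gamma_0$ and $t_{\rm thres}=b_n+C_1\gamma^dr_n(\log(e/\alpha))$. The test that rejects when $\widehat T>t_{\rm thres}$ has level $\alpha$. Its power is at least $1-\epsilon$ whenever
\begin{equation}\label{eq:cleancond}
\Delta_2\ge C\big(\gamma^{2\beta}+r_n(t)\big),\qquad t=\log\frac e{\alpha\epsilon}.
\end{equation}
In particular, for $\gamma=\gamma_n$ and $n$ large, it suffices that $\Delta_2\ge C\sqrt t\,n^{-4\beta/(d+4\beta)}$.
\end{theorem}

\begin{remark}[Comparison at a fixed bandwidth]
Up to constants, the main theorem of \cite{cx} requires $\Delta_2\gtrsim\gamma^{2\beta}$, $t\lesssim n\gamma^d$ and $\Delta_2\gtrsim\sqrt{t/(n\gamma^d)}$. When $t\lesssim n\gamma^d$ we have $r_n(t)\lesssim(n^{-1/2}+\gamma^d)\sqrt{t/(n\gamma^d)}$. So \eqref{eq:cleancond} is a weaker requirement at every small bandwidth and for all error probabilities.
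\end{remark}

\section{Minimax testing on noisy manifold data}\label{sec:noise}

\subsection{Gaussian kernel tests after a linear map}

We now observe \eqref{eq:noisy}. Let $N=\lfloor\min\{n_X,n_Y\}/2\rfloor$. For a linear map $A:\R^m\to\R^k$ put $K(x,y)=\exp(-\|A(x-y)\|^2/(2\gamma^2))$ and
\[
\Gamma_{ij}=K(\tilde x_i,\tilde x_j)+K(\tilde y_i,\tilde y_j)-K(\tilde x_i,\tilde y_j)-K(\tilde y_i,\tilde x_j),\qquad
U^\zeta=\frac1{N(N-1)}\sum_{\substack{i,j\le N\\ i\ne j}}\zeta_i\zeta_j\Gamma_{ij},
\]
where $\zeta\in\{\pm1\}^N$. Let $U$ be the value at $\zeta=(1,\dots,1)$. The test $\phi(A,\gamma,\alpha)$ rejects if $U^\zeta\ge U$ for at most a fraction $\alpha$ of all sign vectors. This is the wild bootstrap calibration of \cite{fromont,schrab}. Changing the sign $\zeta_i$ amounts to exchanging $\tilde x_i$ and $\tilde y_i$. Hence the test has level $\alpha$ for any $A$ independent of these $2N$ observations.

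Call $A$ a \emph{$\lambda$-embedding} if $\lambda^{-1}\|x-y\|\le\|A(x-y)\|\le\lambda\|x-y\|$ for all $x,y\in\calM$. Let $T_A(\gamma)=\iint K(x,y)f(x)f(y)\,dV(x)\,dV(y)$. Noise prevents us from taking $\gamma$ small, so we need to know how much the kernel retains of a departure at a scale $1/\omega$ finer than $\gamma$.

\begin{lemma}[Departures finer than the bandwidth]\label{lem:fine}
Under Assumptions \ref{as:M} and \ref{as:p}, let $A$ be a $\lambda$-embedding into $\R^k$, $\gamma\le1$ and $\omega>0$. If $\Delta_2\ge C_{\lambda,k}\,\omega^{-2\beta}$, then
\[
T_A(\gamma)\ge c_{\lambda,k}\,\gamma^d\Delta_2\exp\{-C_{\lambda,k}\Psi_\gamma(\omega)\}.
\]
\end{lemma}

\begin{proposition}\label{prop:noise}
Under Assumptions \ref{as:M} and \ref{as:p}, let $\gamma\le1$, and let $A$ be a fixed $\lambda$-embedding into $\R^k$ with $\sigma^2\|AA^T\|_F\le\lambda\gamma^2$. Then $\phi(A,\gamma,\alpha)$ has power at least $1-\epsilon/2$ under either of the conditions
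\begin{align}
\Delta_2&\ge C_\lambda\Big(\gamma^{2\beta}+\frac{\log(e/\alpha)}{n\gamma^{d/2}}\Big),\label{eq:n1}\\
\Delta_2&\ge C_{\lambda,k}\Big(\omega^{-2\beta}+e^{C_{\lambda,k}\Psi_\gamma(\omega)}\,\frac{\log(e/\alpha)}{n\gamma^{d/2}}\Big)\quad\text{for some }\omega>0.\label{eq:n2}
\end{align}
The constants do not depend on $\alpha$.
\end{proposition}

\begin{remark}[Raw data]\label{rk:raw}
The constant in \eqref{eq:n1} does not depend on $k$, so we may take $A=I_m$. The ordinary Gaussian kernel therefore tolerates $\sigma\lesssim\gamma m^{-1/4}$, compared with $\gamma m^{-1/2}$ in \cite{cx}. The choices $\gamma=\gamma_n^{1/2}$ and $\gamma=\gamma_n$ give the middle rows of Table \ref{tab}. No lower bound on the densities is used.
\end{remark}

\subsection{Learning the linear map}

Let $\bZ\in\R^{N\times m}$ have as rows the unused observations $\tilde x_{N+1},\dots,\tilde x_{2N}$. For $k\le N$, let the columns of $O_k\in\R^{N\times k}$ be $k$ leading orthonormal eigenvectors of $\bZ\bZ^T$, and set
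\[
A_k=N^{-1/2}O_k^T\bZ .
\]
This map returns the first $k$ uncentered principal components, each weighted by its singular value.

\begin{lemma}\label{lem:pca}
Suppose Assumption \ref{as:M} holds and $p\ge\rho_{\min}>0$. There are constants $k_0,\lambda,\tau_0,n_0$ with the following property. If $\tau\le\tau_0$ and $n\ge n_0$, then with probability at least $1-\epsilon/2$ the map $A_{k_0}$ is a $\lambda$-embedding and $\sigma\|A_{k_0}\|\le C\tau$.
\end{lemma}

The lemma needs no eigenvalue gap, and $\calM$ may span all of $\R^m$.

\subsection{The minimax separation}

Let $\mathcal P$ consist of all $(\calM,p,q)$ that satisfy Assumptions \ref{as:M} and \ref{as:p} and $p\ge\rho_{\min}>0$. We take $m\ge2d$, $\rho_{\min}\le(2\pi)^{-d}\le\rho_{\max}/2$, and $\Lambda$ larger than a constant depending on $d$. These conditions put the flat torus in the class, and are used only for lower bounds. With the notation \eqref{eq:scales}, let $\omega_*>0$ solve
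\begin{equation}\label{eq:omega}
\omega_*\log(1+\omega_*\gamma_*^2)=\ell .
\end{equation}

\begin{theorem}[Minimax separation under noise]\label{thm:minimax}
There are constants $\tau_0,n_0,c,C$ such that, in model \eqref{eq:noisy} with $n\ge n_0$, the following hold.
\begin{itemize}
\item[(i)] If $\tau\le\tau_0$, then $c\,\omega_*^{-2\beta}\le\Delta^*\le C\omega_*^{-2\beta}$. The upper bound is attained by $\phi(A_{k_0},\gamma,\alpha)$ for any $\gamma\in[\gamma_*,2\gamma_*]$.
\item[(ii)] If $m\sigma^4\ge Cn$, then $\Delta^*\ge c$.
\end{itemize}
\end{theorem}

The solution of $v\log(1+v)=y$ is of order $\sqrt y$ for $y\le1$, and of order $y/\log(ey)$ for $y>1$. With $v=\omega_*\gamma_*^2$ and $y=\ell\gamma_*^2$, part (i) becomes \eqref{eq:regimes}. The case $\sigma=0$ shows that the rate in Theorem \ref{thm:clean} is optimal.

\begin{corollary}[Noise threshold]\label{cor:threshold}
Let $m$ and $\sigma$ vary arbitrarily with $n$. Then $\Delta^*=O(n^{-4\beta/(d+4\beta)})$ if and only if
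\[
\sigma=O\big(\min\{\gamma_n,\ \gamma_n^{1/2}(n/m)^{1/4}\}\big).
\]
\end{corollary}

For example, when $m=n$ the noise vectors may have length $\sigma\sqrt m\asymp n^{1/2-2/(d+4\beta)}$. This tends to infinity as soon as $d+4\beta>4$.

The tuning parameters can be removed by aggregation, as in \cite{fromont,schrab}.

\begin{corollary}[Adaptation]\label{cor:adapt}
Reject if any of the tests
\[
\phi\Big(A_k,\,2^{-j},\,\frac{\alpha}{j(j+1)k(k+1)}\Big),\qquad 1\le j\le2\log_2n,\quad 1\le k\le N,
\]
rejects. This test uses only the data and $\alpha$, and has level $\alpha$. It attains the upper bound of Theorem \ref{thm:minimax}(i) with $\gamma_n$ replaced by $(n/\log\log n)^{-2/(d+4\beta)}$ in \eqref{eq:scales} and \eqref{eq:omega}.
\end{corollary}

\section{Discussion}\label{sec:disc}

The two terms of $\tau$ have different sources. The term $\sigma$ is present even when the manifold is known. The term $\sigma^2\sqrt{m/n}$ comes from learning its position, and it is the only place where the ambient dimension enters the rate.

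Several cases are not settled here. Theorem \ref{thm:minimax} does not give the rate when $\tau>\tau_0$ and $m\sigma^4<Cn$. Its upper bound uses $p\ge\rho_{\min}$, because principal components can miss a part of the manifold that carries little mass. Without this condition, Remark \ref{rk:raw} applies but may not be optimal. The noise is assumed isotropic and of the same level in both samples. In Section \ref{sec:noise} we have not optimized the dependence on $\alpha$ and $\epsilon$, nor the power of $\log\log n$ paid for adaptation. Our results are theoretical, and the practical value of the projection step remains to be examined.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:clean}}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
By homogeneity assume $\|f\|_{\mathcal H^\beta}=1$. Let
\[
\Omega(r)=r^{-d}\iint_{\|x-y\|\le r}(f(x)-f(y))^2\,dV(x)\,dV(y).
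\]
We claim that for all $r>0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:modulus}
\Omega(r)\le C\eta^2\|f\|_2^2+C(r/\eta)^{2\beta}.
\end{equation}
Put $\delta=\Lambda r/\eta$. If $\delta>1$, the claim holds because $\Omega(r)\le C$ by \eqref{eq:vol}. If $\delta\le1$, then $r\le1/\Lambda$. Every pair in the integral then has the form $(\varphi_a(s),\varphi_a(t))$ with $\|s-t\|\le\eta\delta$.

Fix a chart and let $g=f\circ\varphi_a$. The box $Q_s=Q\cap(s+[-\delta,\delta]^d)$ has sides between $\delta$ and $2\delta$. On it, $g$ is within $C\delta^\beta$ of its Taylor polynomial $P$ at $s$ of degree $\lceil\beta\rceil-1$. Rescaling to the unit cube and using the equivalence of norms on polynomials of bounded degree,
\[
\sup_{Q_s}\|\nabla P\|^2\le C\delta^{-2-d}\int_{Q_s}P^2\le C\delta^{-2}\Big(\delta^{-d}\int_{Q_s}g^2+\delta^{2\beta}\Big).
\]
Hence, for $\|s-t\|\le\eta\delta$,
\[
(g(s)-g(t))^2\le C\eta^2\delta^{-d}\int_{Q_s}g^2+C\delta^{2\beta}.
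\]
Integrate over $t$, which ranges over a set of volume at most $Cr^d$, and then over $s$. Fubini's theorem gives $\int_Q\delta^{-d}\int_{Q_s}g^2\,ds\le2^d\int_Qg^2$. The Jacobians of the charts lie in $[\Lambda^{-d},\Lambda^d]$, so summing over charts proves \eqref{eq:modulus}.

By the symmetry of $K$,
\[
\iint K(x,y)f(x)f(y)=\iint K(x,y)f(x)^2-\frac12\iint K(x,y)(f(x)-f(y))^2 .
\]
The first term is at least $b\gamma^d\|f\|_2^2$. By \eqref{eq:modulus}, the last integral is at most
\[
b^{-1}\sum_{j\ge1}e^{-b(j-1)^2}(j\gamma)^d\,\Omega(j\gamma)\le C_b\gamma^d\big(\eta^2\|f\|_2^2+(\gamma/\eta)^{2\beta}\big).
\]
Choosing $\eta$ with $C_b\eta^2\le b$ proves the inequality.

For the last assertion, choose $0<r_1<r_2$ with $h(r^2)\ge c$ on $[r_1,r_2]$. A chart image containing $x$ is connected and has diameter at least $1/\Lambda$. For small $\gamma$ it therefore contains a point $x'$ at distance $\gamma(r_1+r_2)/2$ from $x$. We have $K_\gamma(x,\cdot)\ge c$ on $B(x',\gamma(r_2-r_1)/2)$, and \eqref{eq:vol} applies.
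\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
We use the inequality of Gin\'e, Lata{\l}a and Zinn \cite[Theorem 3.3]{glz}, combined with decoupling \cite[Theorem 3.4.1]{dlpg}. Let $z_i$ be independent, and let the kernels $g_{ij}(x,y)=g_{ji}(y,x)$, $i\ne j$, be bounded with mean zero in each argument. Then for $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:glz}
\Big|\sum_{i\ne j}g_{ij}(z_i,z_j)\Big|\le C\big(v_1t^{1/2}+v_2t+v_3t^{3/2}+v_4t^2\big).
\end{equation}
Here $v_1^2=\sum\E g_{ij}^2$, $v_3^2=\max_j\sup_y\sum_i\E g_{ij}(z_i,y)^2$ and $v_4=\max\|g_{ij}\|_\infty$. The number $v_2$ is the supremum of $\sum\E g_{ij}(z_i,z_j)u_i(z_i)u_j'(z_j)$ over functions with $\sum\E u_i^2\le1$ and $\sum\E(u_j')^2\le1$.

Let $z_1,\dots,z_n$ be the pooled sample, with densities $p_i$. Set $w_i=1/n_X$ on the first sample and $w_i=-1/n_Y$ on the second. Then $\sum w_ip_i=f$ and $\widehat T-b_n=\sum_{i\ne j}w_iw_jK_\gamma(z_i,z_j)$. The integral operator $\mathcal K$ of $K_\gamma$ has norm at most $C\gamma^d$ on both $L^2$ and $L^\infty$. We bound the three terms of the Hoeffding decomposition.

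The mean is $T-\sum w_i^2\langle p_i,\mathcal Kp_i\rangle$, which is within $C\gamma^d/n$ of $T$.

The linear term is $2\sum w_i(g_i(z_i)-\E g_i(z_i))$, where $g_i=\mathcal K(f-w_ip_i)$. We have $\|g_i\|_\infty\le C\gamma^d$ and $\E g_i(z_i)^2\le C\gamma^{2d}(\Delta_2+n^{-2})$. By Bernstein's inequality, this term is at most $C\gamma^d(\sqrt{\Delta_2t/n}+t/n)$ in absolute value with probability at least $1-e^{-t}/2$.

In the degenerate term, $g_{ij}$ is $w_iw_j$ times the doubly centered kernel. Centering changes $K_\gamma$ by at most $C\gamma^d$ uniformly. So \eqref{eq:vol} and Schur's test give
\[
v_1\le C\gamma^{d/2}/n,\qquad v_2\le C\gamma^d/n,\qquad v_3\le C\gamma^{d/2}/n^{3/2},\qquad v_4\le C/n^2 .
\]
The quantity $t^{3/2}\gamma^{d/2}/n^{3/2}$ is the geometric mean of $t\gamma^d/n$ and $t^2/n^2$. Thus \eqref{eq:glz}, applied with $2t$, bounds the degenerate term by $C\gamma^dr_n(t)$ with probability at least $1-e^{-t}/2$.
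\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clean}]
Under $H_0$ we have $T=\Delta_2=0$, and Proposition \ref{prop:conc} gives the level. Otherwise, Lemma \ref{lem:energy} and Proposition \ref{prop:conc} show that with probability at least $1-\epsilon$,
\[
\gamma^{-d}(\widehat T-t_{\rm thres})\ge c\Delta_2-C\gamma^{2\beta}-C_1\sqrt{\Delta_2t/n}-2C_1r_n(t).
\]
Since $t/n\le r_n(t)$, this is positive under \eqref{eq:cleancond}. For $\gamma=\gamma_n$ we have $r_n(t)=\sqrt t\,\gamma_n^{2\beta}+t/n+t^2\gamma_n^{4\beta}$, and the first term dominates for large $n$.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{sec:noise}}

\begin{proof}[Proof of Lemma \ref{lem:fine}]
Constants may depend on $\lambda$ and $k$. The kernel defining $T_A(t)$ satisfies the conditions of Lemma \ref{lem:energy} at every bandwidth $t\le1$. This settles the case $\omega\gamma\le1$, so assume $\omega>1/\gamma\ge1$.

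Let $\vartheta$ be uniform on the unit sphere of $\R^k$, and define
\[
g(s)=\Delta_2^{-1}\,\E_\vartheta\Big|\int e^{is\langle\vartheta,Ax\rangle}f(x)\,dV(x)\Big|^2\ge0 .
\]
The Fourier representation of the Gaussian gives
\begin{equation}\label{eq:fourier}
T_A(t)=c_kt^k\Delta_2F(t),\qquad F(t)=\int_0^\infty g(s)s^{k-1}e^{-t^2s^2/2}\,ds .
\end{equation}
By Lemma \ref{lem:energy}, $F(1/\omega)\ge c\,\omega^{k-d}$. By Schur's test, $F(1/(2\omega))\le C\omega^{k-d}$. The range $s>R\omega$ contributes at most $e^{-3R^2/8}F(1/(2\omega))$ to $F(1/\omega)$. So for a large constant $R\ge1$,
\begin{equation}\label{eq:mass}
\int_0^{R\omega}g(s)s^{k-1}\,ds\ge c\,\omega^{k-d}.
\end{equation}

\emph{Case 1: $\omega\gamma^2\le1$.} By \eqref{eq:fourier} and \eqref{eq:mass}, $T_A(\gamma)\ge c\gamma^d\Delta_2(\omega\gamma)^{k-d}e^{-R^2\omega^2\gamma^2/2}$. Here $k\ge d$ because $A$ is an embedding, and $\omega^2\gamma^2\le2\Psi_\gamma(\omega)$. The claim follows.

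\emph{Case 2: $\omega\gamma^2>1$.} Write $\Psi=\Psi_\gamma(\omega)\ge\omega\log2$. Put $s_0=\sqrt\omega/\gamma\in[1,\omega]$ and $\mu=\max_{[0,s_0]}g$. The set $A\calM$ has bounded diameter and $\|f\|_1^2\le C\Delta_2$. Hence $|g^{(j)}|\le C_0^{j+1}$ for all $j\ge0$ and some constant $C_0$. The Taylor polynomial $P$ of $g$ at $0$ of degree $J-1$ therefore satisfies $|g(s)-P(s)|\le C_0(eC_0s/J)^J$.

The extremal property of Chebyshev polynomials gives $|P(s)|\le(4s/s_0)^J\max_{[0,s_0]}|P|$ for $s\ge s_0$. Together with \eqref{eq:mass}, this yields
\[
c\,\omega^{-d}\le\max_{[0,R\omega]}g\le(4R\omega/s_0)^J\mu+2C_0(4eC_0R\omega/J)^J .
\]
Take $J=\lceil C\omega\rceil$ with $C$ so large that the last term is at most half of the left side. Since $\omega/s_0=\sqrt{\omega\gamma^2}$, we obtain $\mu\ge e^{-C\Psi}$.

The function $g$ is $C_0^2$-Lipschitz and $\mu\le C_0$. So $g\ge\mu/2$ on a subinterval of $[0,s_0]$ of length at least $c\mu$. On this interval $e^{-\gamma^2s^2/2}\ge e^{-\omega/2}$, which gives $F(\gamma)\ge c\mu^{k+1}e^{-\omega/2}$. Finally $\gamma^k\ge\omega^{-k/2}\ge e^{-C\Psi}$, and \eqref{eq:fourier} gives $T_A(\gamma)\ge c\Delta_2e^{-C\Psi}$.
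\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Let $S=\sigma^2AA^T/\gamma^2$, so that $\|S\|_F\le\lambda$. Fix $x,y\in\calM$ and put $v=A(x-y)$. A Gaussian integral gives, for $j=1,2$,
\[
\E K(x+\sigma\xi,y+\sigma\xi')^j=\det(I+2jS)^{-1/2}\exp\Big\{-\frac{j}{2\gamma^2}v^T(I+2jS)^{-1}v\Big\}.
\]
Put $\nu=\det(I+2S)^{-1/2}$ and $\tilde A=(I+2S)^{-1/2}A$. The map $\tilde A$ is a $\lambda\sqrt{1+2\lambda}$-embedding, and the case $j=1$ shows that $\E U=\nu T_{\tilde A}(\gamma)$.

For $s\ge0$ we have $(1+2s)^2\le(1+4s)e^{4s^2}$. Applied to the eigenvalues of $S$, this gives $\det(I+4S)^{-1/2}\le e^{2\lambda^2}\nu^2$. Therefore
\begin{equation}\label{eq:second}
\big(\E K(x+\sigma\xi,y+\sigma\xi')^2\big)^{1/2}\le C_\lambda\nu\,e^{-c_\lambda\|x-y\|^2/\gamma^2}.
\end{equation}
In particular $\E\Gamma_{12}^2\le C_\lambda\nu^2\gamma^d$. Next, $\E[\Gamma_{12}\mid\tilde x_1,\tilde y_1]=w(\tilde x_1)-w(\tilde y_1)$, where
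\[
w(z)=\int\E K(z,y+\sigma\xi')f(y)\,dV(y).
\]
Minkowski's inequality and \eqref{eq:second} bound $(\E w(x+\sigma\xi)^2)^{1/2}$ by $C_\lambda\nu\int e^{-c_\lambda\|x-y\|^2/\gamma^2}|f(y)|\,dV(y)$. By Schur's test, $\E w(\tilde x_1)^2+\E w(\tilde y_1)^2\le C_\lambda\nu^2\gamma^{2d}\Delta_2$. Hoeffding's variance formula now gives
\[
\operatorname{Var}U\le C_\lambda\nu^2\big(\gamma^{2d}\Delta_2/n+\gamma^d/n^2\big).
\]

For the threshold, let $\zeta$ be uniform and put $\hat s^2=\E_\zeta(U^\zeta)^2$. Then $\E\hat s^2=2\E\Gamma_{12}^2/(N(N-1))\le C_\lambda\nu^2\gamma^d/n^2$. A Rademacher chaos of order two has $L^r$ norm at most $r-1$ times its $L^2$ norm for $r\ge2$ \cite[Section 3.2]{dlpg}. With $r=\max\{2,\log(1/\alpha)\}$, Markov's inequality shows that the test rejects whenever $U>er\hat s$.

Apply Chebyshev's inequality to $U$ and Markov's inequality to $\hat s^2$. The factor $\nu$ cancels, and the power is at least $1-\epsilon/2$ as soon as
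\[
\gamma^{-d}T_{\tilde A}(\gamma)\ge C_\lambda\Big(\sqrt{\Delta_2/n}+\frac{\log(e/\alpha)}{n\gamma^{d/2}}\Big).
\]
If the left side is at least $\theta\Delta_2$ with $\theta\le1$, it suffices that $\theta^2\Delta_2\ge C_\lambda\log(e/\alpha)/(n\gamma^{d/2})$, with a larger constant. Under \eqref{eq:n1}, Lemma \ref{lem:energy} allows $\theta=c_\lambda$. Under \eqref{eq:n2}, Lemma \ref{lem:fine} allows $\theta=c_{\lambda,k}e^{-C_{\lambda,k}\Psi_\gamma(\omega)}$.
\end{proof}

We use two standard facts about an $N\times m$ standard Gaussian matrix $\bE$ \cite{vershynin}. For any set $\mathcal S$ of unit vectors and $\xi\sim\mathcal N(0,I_m)$,
\begin{equation}\label{eq:gauss}
\E\|\bE\bE^T-mI\|\le C(N+\sqrt{Nm}),\qquad
\E\sup_{u\in\mathcal S}\|\bE u\|\le\sqrt N+\E\sup_{u\in\mathcal S}\langle\xi,u\rangle .
\end{equation}
The first holds in the same form for complex Gaussian matrices, after centering at the mean.

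\begin{proof}[Proof of Lemma \ref{lem:pca}]
As in work on random projections of manifolds \cite{ew}, we consider the set $\mathcal S$ of unit secants $u=(x-y)/\|x-y\|$ of $\calM$. If $\|x-y\|\le1/\Lambda$, write $x=\varphi_a(s)$, $y=\varphi_a(t)$ and $v=(s-t)/\|s-t\|$. Then
\begin{equation}\label{eq:secant}
\Big\|\frac{x-y}{\|s-t\|}-\varphi_a'(t)v\Big\|\le\Lambda^2\|x-y\|.
\end{equation}

\emph{Step 1: every secant direction carries signal.} Let $\Sigma=\E x_1x_1^T$. We show that $u^T\Sigma u\ge c_0$ on $\mathcal S$ for a constant $c_0>0$. Choose $r_0$ with $(\Lambda^2+\Lambda\sqrt d)r_0=1/(2\Lambda)$. If $\|x-y\|\ge r_0$, the function $\langle u,\cdot\rangle$ varies by at least $r_0$ on $\calM$. Otherwise take a cube of side $r_0$ in $Q$ that contains $t$. It contains a segment of length $r_0$ parallel to $v$. By \eqref{eq:secant} and the Lipschitz bound on $\varphi_a'$, we have $\langle u,\varphi_a'v\rangle\ge1/(2\Lambda)$ along this segment.

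In both cases some $x'\in\calM$ has $|\langle u,x'\rangle|\ge r_0/(4\Lambda)$. Integrating over $B(x',r_0/(8\Lambda))$, with \eqref{eq:vol} and $p\ge\rho_{\min}$, proves the claim.

\emph{Step 2: the secant set is small.} Let $\delta\le1/\Lambda$. Secants with $\|x-y\|\ge\delta$ are within $C\delta$ of secants of a $(\delta^2/4)$-net of $\calM$. By \eqref{eq:secant}, the others are within $C\delta$ of a vector $\varphi_a'(t)v/\|\varphi_a'(t)v\|$, which is a $C$-Lipschitz function of $(t,v)$. So $\mathcal S$ is covered by $C\delta^{-4d}$ balls of radius $C\delta$. Dudley's entropy bound gives $\E\sup_{\mathcal S}\langle\xi,u\rangle\le C$.

\emph{Step 3: a good event.} Write $\bZ=\bX+\sigma\bE$, where $\bX$ holds the clean points, and define $R$ by
\[
\bZ\bZ^T/N=\bX\bX^T/N+(\sigma^2m/N)I+R .
\]
We have $\E\|\bX\bE^T\|_F^2\le\Lambda^2N^2$ and $N\asymp n$, so \eqref{eq:gauss} gives $\E\|R\|\le C\tau$ for $\tau\le1$. Also $\E\|\bX^T\bX/N-\Sigma\|_F^2\le\Lambda^4/N$. By Markov's inequality, for $n\ge n_0$ the following hold with probability at least $1-\epsilon/2$:
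\[
\|R\|\le C\tau,\qquad \sup_{\mathcal S}\|\bE u\|\le C\sqrt N,\qquad \inf_{\mathcal S}\|\bX u\|^2/N\ge c_0/2 .
\]

\emph{Step 4: the embedding.} Let $k<N$ and $\Pi=I-O_kO_k^T$. The columns of $O_k$ are leading eigenvectors of $\bX\bX^T/N+R$. The trace of $\bX\bX^T/N$ is at most $\Lambda^2$, so by Weyl's inequality the remaining eigenvalues are at most $\Lambda^2/k+\|R\|$. Hence
\[
\|\Pi\bX\|^2/N\le\Lambda^2/k+2\|R\|\le c_0/4
\]
for a large constant $k=k_0$ and small $\tau_0$. It follows that $c_0/4\le\|O_k^T\bX u\|^2/N\le\Lambda^2$ on $\mathcal S$. Therefore
\[
\sqrt{c_0}/2-C\sigma\le\|A_ku\|\le\Lambda+C\sigma,\qquad u\in\mathcal S,
\]
and $A_{k_0}$ is a $\lambda$-embedding when $\tau_0$ is small. Lastly, $\sigma^2\|A_k\|^2\le\sigma^2(\Lambda^2+\sigma^2m/N+C\tau)\le C\tau^2$.
\end{proof}

We record two consequences of \eqref{eq:omega} for $\gamma_*\le1$. First, $1\le\ell\le\omega_*^2\gamma_*^2$. Second, $\omega_*\le\sqrt{2\ell}/\gamma_*$ if $\omega_*\gamma_*^2\le1$, and $\omega_*\le2\ell$ otherwise. Hence
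\begin{equation}\label{eq:omegabounds}
\omega_*\ge1/\gamma_*,\qquad \omega_*\gamma_n\le2\ell e^{1-\ell}\le2 .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:minimax}(i)]
Choose $\tau_0$ and $n_0$ so that Lemma \ref{lem:pca} applies and $\gamma_*\le1/2$. Condition on $\bZ$, in the event of that lemma, and let $A=A_{k_0}$. Then $\sigma^2\|AA^T\|_F\le\sqrt{k_0}\,\sigma^2\|A\|^2\le C\gamma^2$. So Proposition \ref{prop:noise} applies after enlarging $\lambda$.

In \eqref{eq:n2} take $\omega=\eta\omega_*$, with a constant $\eta\le1$ such that $4\eta C_{\lambda,k_0}\le d/2$. Since $\gamma\le2\gamma_*$, we have $\Psi_\gamma(\omega)\le4\eta\ell$. Using \eqref{eq:omegabounds},
\[
\frac{e^{C_{\lambda,k_0}\Psi_\gamma(\omega)}}{n\gamma^{d/2}}\le\frac{(e\gamma_*/\gamma_n)^{d/2}}{n\gamma_*^{d/2}}=e^{d/2}\gamma_n^{2\beta}\le C\omega_*^{-2\beta}.
\]
Thus $\Delta_2\ge C\omega_*^{-2\beta}$ implies \eqref{eq:n2}. The two failure probabilities add up to at most $\epsilon$.
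\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The levels $\alpha_{j,k}$ of the individual tests sum to at most $\alpha$. With the modified $\gamma_n$ we have $n^{-2}\le\gamma_*\le1/2$ for large $n$, so some admissible $j$ has $2^{-j}\in[\gamma_*,2\gamma_*]$. For this $j$ and $k=k_0$, we have $\log(e/\alpha_{j,k})/n\le C(\log\log n)/n$. The preceding proof applies with $n/\log\log n$ in place of $n$ in its last display.
\end{proof}

\subsection{Proofs of the lower bounds in Section \ref{sec:noise}}

Let $m'=\lfloor m/2\rfloor-d+1$ and $D=2m'$, so that $D\le m\le(d+1)D$. For a unit vector $u\in\CC^{m'}$ consider the flat torus
\[
\calM_u=\{(e^{i\theta_1}u,e^{i\theta_2},\dots,e^{i\theta_d})\}\subset\CC^{m'}\times\CC^{d-1}\subset\R^m .
\]
Its volume element is $d\theta$. Overlapping unit cubes in the angles $\theta$ give charts that satisfy Assumption \ref{as:M}, with $\Lambda$ depending only on $d$.

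Let $z\in\CC^n$ list the values of $e^{i\theta_1}$ for the $n$ latent points, and let $\theta'$ list their other angles. The first $m'$ complex coordinates of the data form the matrix
\[
\bY=zu^T+\sigma\bE,
\]
where the entries of $\bE$ have independent standard normal real and imaginary parts. We reveal $\theta'$ to the statistician, who can then simulate all other coordinates. The torus is useful because $\|z\|^2=n$ for every configuration.

We need some facts about the von Mises--Fisher law. For $W$ uniform on the unit sphere of $\R^D$,
\[
\E e^{\langle\eta,W\rangle}=\Phi(\|\eta\|^2),\qquad \Phi(s)=\sum_{j\ge0}\frac{s^j}{4^j\,j!\,(D/2)_j},
\]
where $(\cdot)_j$ is the rising factorial. Comparing coefficients gives $\Phi'\le\Phi/(2D)$ and $\Phi''\le\Phi/(2D)^2$. Now let $W$ have density $e^{\langle\eta,w\rangle}/\Phi(\|\eta\|^2)$. Differentiating in $\eta$ gives $\E W=2\Phi'\eta/\Phi$ and $\E WW^T=(2\Phi'I+4\Phi''\eta\eta^T)/\Phi$. Since $\|\E W\|\le1$,
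\begin{equation}\label{eq:vmf}
\E WW^T\preceq\min\{D^{-1},\|\eta\|^{-1}\}\,I+D^{-2}\eta\eta^T .
\end{equation}
This holds in every dimension.

\begin{lemma}[Factorizing the likelihood]\label{lem:aug}
Let $0<\tau\le1/2$ and $n\ge4$. There are a law for $u$, an auxiliary variable $W$ drawn conditionally on $(z,\bY)$, and a statistic $H=H(\bY,W)\in\CC^n$ with the following properties, for all $z\in\CC^n$ with $\|z\|^2=n$.
\begin{itemize}
\item[(a)] Given $z$, the pair $(\bY,W)$ has density $\exp(\Re H^*z)$ with respect to a measure that does not depend on $z$.
\item[(b)] For unitary $O$, the law of $H$ given $Oz$ is the law of $OH$ given $z$.
\item[(c)] $\E_z\|H\|\le C\sqrt n/\tau^2$ and $\E_z\|H^\perp\|^2\le Cn/\tau^2$, where $H^\perp=H-zz^*H/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau_1=\sigma^2\sqrt{D/n}$, so that $\tau\asymp\max\{\sigma,\tau_1\}$.

If $\tau_1\le\sigma$, let $u$ be the first basis vector, let $W$ be constant, and put $H=\bY u/\sigma^2$. Then (a), (b) and the first bound in (c) are immediate.

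Suppose $\tau_1>\sigma$. Then $D>n/\sigma^2\ge4n$, so $m'\ge n+1$. Let $u$ be uniform on the unit sphere. Relative to pure noise, $\bY$ has density
\[
e^{-n/(2\sigma^2)}\,\E_u\exp\big(\Re u^T\bY^*z/\sigma^2\big)=e^{-n/(2\sigma^2)}\,\Phi\big(\|\bY^*z\|^2/\sigma^4\big).
\]
Let $\lambda_{\min}\ge0$ be the smallest eigenvalue of $\bY\bY^*$, and define
\[
G=\bY\bY^*-\lambda_{\min}I\succeq0,\qquad
\eta=\sigma^{-2}\big(G^{1/2}z,\ \sqrt{n\lambda_{\min}},\ 0,\dots,0\big)\in\CC^{m'} .
\]
Because $\|z\|^2=n$, we have $\|\eta\|^2=\|\bY^*z\|^2/\sigma^4$. Draw $W$ on the unit sphere of $\CC^{m'}$ with density $e^{\Re w^*\eta}/\Phi(\|\eta\|^2)$. The two factors $\Phi$ cancel, and the joint density of $(\bY,W)$ is $e^{-n/(2\sigma^2)}e^{\Re W^*\eta}$. Only the first $n$ coordinates of $\eta$ depend on $z$. This proves (a) with
\[
H=\sigma^{-2}G^{1/2}W_{1:n}.
\]
Replacing $z$ by $Oz$ transforms $(\bY,G,W_{1:n})$ in law into $(O\bY,OGO^*,OW_{1:n})$, which proves (b).

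Let $g=\|G\|/n$. By \eqref{eq:vmf},
\[
\E_z[\|H\|^2\mid\bY]\le\frac{\|G\|}{\sigma^4}\Big(\frac{2n}D+\frac{n\|G\|}{\sigma^4D^2}\Big)
=n\Big(\frac{2g}{\tau_1^2}+\frac{g^2}{\tau_1^4}\Big)\le n\Big(1+\frac g{\tau_1^2}\Big)^2 .
\]
Moreover $\|G\|\le2\|\bY\bY^*-D\sigma^2I\|$. Expanding $\bY\bY^*$ and using \eqref{eq:gauss} gives $\E_zg\le C(1+\sigma+\sigma^2+\tau_1)\le C$. This proves the first bound in (c).

The second bound follows in both cases from what we have shown. By (a), the law of $H$ is $e^{\Re H^*z}\mu(dH)$ for a measure $\mu$ that does not depend on $z$. By (b), $\mu$ is unitarily invariant. So given $\|H\|=r>0$, the direction of $H$ is von Mises--Fisher in $\R^{2n}$ with parameter $rz$. Then \eqref{eq:vmf} gives
\[
\E_z\big[\|H^\perp\|^2\,\big|\,\|H\|=r\big]\le r^2\cdot\frac{2n}{r\sqrt n}=2r\sqrt n .
\]
Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{lem:vm}
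Let $v_\kappa$ be the probability density on the circle proportional to $e^{\kappa\cos t}$. For integers $|j|\ge J\ge1$,
\[
\Big|\int e^{ijt}v_\kappa(t)\,dt\Big|^2\le(1+J/\kappa)^{-J},
\]
where the right side is read as $0$ if $\kappa=0$.
\end{lemma}

\begin{proof}
Take $j,\kappa>0$. Shifting the contour from $t$ to $t+is$ bounds the modulus of the integral by $\exp\{-js+\kappa(\cosh s-1)\}$. Choose $s=\log(1+y)$ with $y=j/\kappa$. Then $\kappa(\cosh s-1)=jy/(2(1+y))\le js/2$. So the squared modulus is at most $(1+j/\kappa)^{-j}$, which decreases in $j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:minimax}(i)]
We use Ingster's method of random signs \cite{ingster}, conditionally on the moduli of the entries of $H$.

\emph{Step 1: the alternatives.} For an integer $J\ge1$ let $F(t)=J^{-1}\sum_{|j|<J}(1-|j|/J)e^{ijt}$. This multiple of the Fej\'er kernel is non-negative, and its $J$ translates by multiples of $2\pi/J$ sum to one. In this proof, inner products and the norm $|\cdot|_2$ refer to the uniform probability measure on the angles. The Gram matrix of the translates is circulant, with eigenvalues
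\[
J^{-1}\big((1-r/J)^2+(r/J)^2\big)\in[1/(2J),1/J],\qquad 0\le r<J .
\]
For a real vector $\zeta$ indexed by $l\in\{0,\dots,J-1\}^d$ and a small constant $\delta_0\in(0,1]$, put
\[
f_\zeta(\theta)=\delta_0J^{-\beta}\cos(2J\theta_1)\sum_l\zeta_l\prod_{r=1}^dF(\theta_r-2\pi l_r/J).
\]
All frequencies of $f_\zeta$ in $\theta_1$ have modulus between $J$ and $3J$, so $f_\zeta$ has mean zero. The square of the sum has degree less than $2J$ in $\theta_1$, so the cosine factor halves its integral. Hence
\begin{equation}\label{eq:riesz}
2^{-d-1}\delta_0^2J^{-2\beta-d}\|\zeta\|^2\le|f_\zeta|_2^2\le\delta_0^2J^{-2\beta-d}\|\zeta\|^2 .
\end{equation}
If $\zeta$ is a vector of signs, then $|f_\zeta|\le\delta_0J^{-\beta}$. Bernstein's inequality for trigonometric polynomials bounds the derivatives of order $r$ by $\delta_0J^{-\beta}(3J)^r$. Interpolating between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ gives $\|f_\zeta\|_{\mathcal H^\beta}\le C\delta_0$.

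Under the null let $p=q=(2\pi)^{-d}$. Under the alternative keep this $p$ and let $q=(2\pi)^{-d}(1+f_\zeta)$, with uniform random signs $\zeta$. For small $\delta_0$ all these triples belong to $\mathcal P$, and the alternatives have $\Delta_2\ge c\delta_0^2J^{-2\beta}$. It suffices to find $J\le C\omega_*$ for which the total variation distance between the two mixtures is less than $1-\alpha-\epsilon$.

\emph{Step 2: the likelihood ratio.} Assume for now that $\tau>\gamma_n$. Under both hypotheses draw $u$ and $W$ as in Lemma \ref{lem:aug}, and reveal $(\bY,W,\theta')$. Write $H_j=\kappa_je^{i\psi_j}$, with an independent uniform phase if $\kappa_j=0$. Let $R_j$ denote convolution with $v_{\kappa_j}$ in the first angle. By (a), the integral over $z$ factorizes, and the likelihood ratio is
\[
\mathcal L=\E_\zeta\prod_{j>n_X}\big(1+R_jf_\zeta(\psi_j,\theta_j')\big).
\]
Apply (b) to diagonal unitary matrices. It shows that under the null, given $\kappa=(\kappa_j)$, the points $(\psi_j,\theta_j')$ are independent and uniform. Define the positive semi-definite matrix $B$ by $\zeta^TB\zeta'=\sum_{j>n_X}\langle R_jf_\zeta,R_jf_{\zeta'}\rangle$. Then $\E_0[\mathcal L\mid\kappa]=1$ and
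\[
\E_0[\mathcal L^2\mid\kappa]=\E_{\zeta,\zeta'}\prod_{j>n_X}\big(1+\langle R_jf_\zeta,R_jf_{\zeta'}\rangle\big)\le\E_{\zeta,\zeta'}\,e^{\zeta^TB\zeta'} .
\]
Since $\cosh s\le e^{s^2/2}$, replacing $\zeta'$ and then $\zeta$ by standard Gaussian vectors can only increase the last expectation. If $\|B\|_F\le1/2$, it is therefore at most $\det(I-B^2)^{-1/2}\le e^{\|B\|_F^2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}=\tfrac12\E_0|\mathcal L-1|\le\E_0\min\{1,2\|B\|_F\}.
\end{equation}
Lemma \ref{lem:vm} and \eqref{eq:riesz} give
\begin{equation}\label{eq:B}
\|B\|_F\le J^{d/2}\|B\|\le\delta_0^2J^{-2\beta-d/2}\sum_{j=1}^n(1+J/\kappa_j)^{-J}.
\end{equation}

\emph{Step 3: the size of $\kappa_j$.} For a constant $M\ge1$ let
\[
\mathcal E=\{\|H\|\le M\sqrt n/\tau^2,\ \|H^\perp\|\le M\sqrt n/\tau\}.
\]
By (c), $\Pr_0(\mathcal E^c)\le C/M$. Fix $M$ so that this is at most $(1-\alpha-\epsilon)/2$.

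Apply (b) to the unitary matrices that fix $z$. Given $z$, we can then write $H^\perp=\|H^\perp\|w$ with $w$ uniform on the unit sphere of $z^\perp\cong\CC^{n-1}$. Each $|w_j|^2$ is stochastically dominated by a $\mathrm{Beta}(1,n-2)$ variable, so
\[
\Pr_0(n|w_j|^2>t)\le(1-t/n)_+^{n-2}\le e^{-t/2}.
\]
Take $t=\Psi_\tau(J)$ and put $y=J\tau^2$. On $\mathcal E\cap\{n|w_j|^2\le t\}$,
\[
\kappa_j\le\|H\|/\sqrt n+\|H^\perp\|\,|w_j|\le M\tau^{-2}\big(1+\sqrt{y\log(1+y)}\big).
\]
On this event, therefore,
\[
\log(1+J/\kappa_j)\ge\log\Big(1+\frac{y}{M(1+\sqrt{y\log(1+y)})}\Big)\ge c\log(1+y).
\]
The last inequality holds because the ratio of the two logarithms is positive and continuous in $y$, with limits $1/M$ at zero and $1/2$ at infinity. We conclude that, for a constant $c_1>0$,
\begin{equation}\label{eq:damp}
\E_0\big[(1+J/\kappa_j)^{-J}\mathbf 1_{\mathcal E}\big]\le2e^{-c_1\Psi_\tau(J)} .
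\end{equation}

\emph{Step 4: the choice of $J$.} Put $s=2\beta+d/2$, so that $n=\gamma_n^{-s}$. Take $J=\lceil C'\omega_*\rceil$ with $C'=\max\{1,s/c_1\}$. Then $c_1\Psi_\tau(J)\ge s\ell$. By \eqref{eq:omegabounds}, $J\le2C'\omega_*$ and $nJ^{-s}\le(\tau/\gamma_n)^s\le e^{s\ell}$. Combining \eqref{eq:tv}, \eqref{eq:B} and \eqref{eq:damp},
\[
\mathrm{TV}\le\Pr_0(\mathcal E^c)+4\delta_0^2<1-\alpha-\epsilon
\]
for small $\delta_0$.

If instead $\tau\le\gamma_n$, fix $u$ and reveal all latent angles. The computation of Step 2 applies with every $R_j$ equal to the identity. For $J=\lceil1/\gamma_n\rceil\le2\omega_*$ it gives $\mathrm{TV}\le2\delta_0^2nJ^{-s}\le2\delta_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(ii)]
This is the usual second moment computation for spiked matrices \cite{perry}. Let $u$ be uniform and $p=(2\pi)^{-d}$. Let $q$ be either $p$ or $(1+\delta_0\cos2\theta_1)p$, with $\delta_0$ a small constant. Under both hypotheses the $z_j$ are independent, with modulus one and mean zero. The coordinates outside $\bY$ are independent of $\bY$ and have the same law under both hypotheses.

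Let $(z',u')$ be an independent copy of $(z,u)$. Since $\Phi(s)\le e^{s/(2D)}$, the $\chi^2$ divergence of either law of $\bY$ from pure noise satisfies
\[
1+\chi^2=\E\exp\frac{\Re[(z^*z')(u^*u')]}{\sigma^2}\le\E\exp\frac{|z^*z'|^2}{2D\sigma^4}
=\E\exp\frac{\Re(\bar g\,z^*z')}{\sigma^2\sqrt D},
\]
where $g$ has independent standard normal real and imaginary parts. Given $g$, Hoeffding's lemma bounds the last expectation by $\exp(n|g|^2/(2D\sigma^4))$. Hence $1+\chi^2\le(1-n/(D\sigma^4))^{-1}$. If $m\sigma^4/n$ is large enough, both laws are within total variation $(1-\alpha-\epsilon)/3$ of pure noise. The alternative has $\Delta_2\ge c$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
The condition on $\sigma$ is equivalent to $\tau=O(\gamma_n)$. It is sufficient by Theorem \ref{thm:minimax}(i) and $\omega_*\ge1/\gamma_*$.

Conversely, suppose $\tau/\gamma_n\to\infty$ along a subsequence. A test can add noise to its data, so $\Delta^*$ is non-decreasing in $\sigma$. Decreasing $\sigma$ if necessary, we may assume that $\tau\le\tau_0$ and still $\tau/\gamma_n\to\infty$. Then $\ell\to\infty$, and \eqref{eq:omegabounds} gives $\omega_*\gamma_n\to0$. By the lower bound in Theorem \ref{thm:minimax}(i), $\Delta^*/\gamma_n^{2\beta}\to\infty$.
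\end{proof}

\end{document}
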